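# Discretization of Copositive Programs without the Slater Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Ahmed, Dür and Still proved that the inner and outer linear programs given by a simplicial partition of mesh-size $d$ approximate a copositive program to order $d^2$. Their bound needs a strictly feasible point, and its constant depends on the margin of strict feasibility. We remove both restrictions for programs with a nonempty compact solution set. To this end, the partition is adapted to a relative interior point of the feasible set, the mesh-size is measured relative to that point, and the outer program receives finitely many extra inequalities. For fixed matrix order, the size of the linear programs keeps its order. If the point is the centroid of a level set, the relative error is bounded in terms of $d$ and the dimensions alone. Adapting the partition $k$ times gives order $d^{2k}$ for the values and order $d^{2k/p}$ for a maximizer of order $p$. An example shows that partitions fixed in advance can fail without strict feasibility.

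**Keywords** Copositive programming · Semi-infinite programming · Discretization method · Slater condition · Order of convergence

## 1 Introduction

A copositive program (CP) maximizes a linear function of $x\in\mathbb R^n$ under the condition that an $m\times m$ matrix $F(x)$, affine in $x$, is copositive. Many hard quadratic and binary problems have exact formulations over the copositive cone or its dual [1].

Bundfuss and Dür [2] attached an inner and an outer linear program (LP) to every simplicial partition of the unit simplex. Building on [3], Ahmed, Dür and Still [4] bounded the errors of these LPs by $\mathcal O(d^2)$ for the values and by $\mathcal O(d^{2/p})$ for a maximizer of order $p$, where $d$ is the mesh-size. They assume a nonempty compact solution set and the Slater condition. Their constant contains the ratio $\|F(x)\|/\sigma_0$, where $\sigma_0$ is the margin of a Slater point.

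Later rates include those for grid search on the simplex [5] and the fourth-order rate of sum-of-squares hierarchies on the simplex and the sphere [6]. These are additive estimates, and the passage from such an estimate to a bound of the same order for CP again uses a Slater point. Adaptive discretization with quadratic convergence is available under nondegeneracy assumptions [7]. If the Slater condition fails, a CP can be regularized by means of its immobile indices [8]. We are not aware of an earlier second-order bound for the two LPs that covers this case, or of one whose constant is independent of the data.

We prove such bounds for programs with a nonempty compact solution set. The partition is adapted to a suitable feasible point $x_0$, and $d$ is measured relative to $F(x_0)$. For fixed $m$, it has $\mathcal O(d^{-(m-1)})$ simplices, which is also the order needed for Euclidean mesh-size $d$. The main results are the following.

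- If $x_0$ is a relative interior point of the feasible set, the order $d^2$ holds without the Slater condition. The outer LP then contains fewer than $m2^m$ extra inequalities. If $x_0$ is the centroid of a level set, the data-dependent ratio of [4] is replaced by $2m(n+1)$ (Theorem 4.1).
- From such a starting point, $k$ rounds with LPs of this size give errors $\mathcal O(d^{2k})$ for the values and $\mathcal O(d^{2k/p})$ for a maximizer of order $p$ (Theorem 5.1 and Corollary 6.1).

The bounds in [4] apply to all partitions, whereas ours apply to adapted ones. Example 4.1 shows that some adaptation is unavoidable.

Several ingredients have predecessors. Lemma 3.1 is a geometric form of the idea behind Dickinson's copositivity certificate [9]. The truncation in Lemma 3.3 goes back to Hoffman and Pereira [10], and the extra inequalities are those used in [8]. The iteration in Sect. 5 is a method of centers [11]. It resembles the change-of-basis methods for semidefinite programs in [12, 13].

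Section 2 fixes the notation. Section 3 constructs the partitions and proves a multiplicative error estimate, which is applied to CP in Sect. 4. Section 5 treats repeated adaptation, including a variant that needs no feasible starting point. Section 6 deals with the maximizers, and Sect. 7 gives a non-constructive outer bound for set-copositive programs.

## 2 Preliminaries

Let $\mathcal S_m$ be the space of symmetric $m\times m$ matrices, and let $\Delta_m=\{z\in\mathbb R^m_+:\sum_i z_i=1\}$. The copositive cone is
$$\mathcal C_m=\{A\in\mathcal S_m: z^TAz\ge0\text{ for all }z\in\Delta_m\}.$$
We write $J$ for the all-ones matrix and $\|\cdot\|$ for the Euclidean and Frobenius norms. The program under study is
$$(P)\qquad \max\ c^Tx\quad\text{s.t.}\quad x\in X,\quad F(x):=B-\sum_{i=1}^n x_iA_i\in\mathcal C_m,$$
where $A_i,B\in\mathcal S_m$ and $X\subset\mathbb R^n$ is a polyhedron. The setting of [4] is $X=\mathbb R^n$.

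We denote the feasible set, the value and the set of maximizers by $\mathcal F(P)$, $v(P)$ and $\mathcal S(P)$. The level sets are
$$\mathcal F_\alpha(P)=\{x\in\mathcal F(P):c^Tx\ge\alpha\}.$$
The same notation is used for other programs. In Sects. 4–6 we assume:

$$(A)\qquad \mathcal S(P)\text{ is nonempty and compact.}$$

For a feasible program with $X=\mathbb R^n$, this is equivalent to the dual constraint qualification of [4], see [4, Theorem 3.1]. All nonempty level sets have the same recession cone, so under (A) they are compact. If $\mathcal F(P)$ is compact, we also allow $\alpha=-\infty$ in Sect. 4.

The Slater condition, which we do not assume, asks for $x_0\in X$ and $\sigma_0>0$ with $z^TF(x_0)z\ge\sigma_0$ on $\Delta_m$.

**Definition 2.1** A *partition* $\mathcal T$ is a finite family of $(m-1)$-dimensional simplices with disjoint relative interiors and union $\Delta_m$. Its vertex set is $Z(\mathcal T)$. The set $E(\mathcal T)$ consists of all pairs $(u,v)$ of vertices of a common simplex, including those with $u=v$.

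If $u^TAv\ge0$ for all $(u,v)\in E(\mathcal T)$, then expansion in barycentric coordinates shows that $A\in\mathcal C_m$.

We need two more standard facts. First, let $A\in\mathcal C_m$, and let $w\ge0$ have support $S\neq\emptyset$ and satisfy $w^TAw=0$. The optimality conditions at the minimizer $w$ give
$$Aw\ge0,\qquad A_Sw_S=0,\qquad A_S\text{ is positive semidefinite},\tag{1}$$
where $A_S$ is the principal submatrix on $S$.

Second, every nonempty compact convex set $Q\subset\mathbb R^n$ contains a point $y$ such that
$$y+\tfrac1n(y-x)\in Q\quad\text{for all }x\in Q.\tag{2}$$
By the Minkowski–Radon inequality, the centroid of $Q$, taken in its affine hull, is such a point; see [14]. For every affine function $\varphi$ that is nonnegative on $Q$, (2) implies
$$\varphi(x)\le(n+1)\varphi(y)\quad\text{for all }x\in Q.\tag{3}$$

## 3 Partitions Adapted to a Copositive Matrix

Fix $M\in\mathcal C_m$, possibly on the boundary of the cone. We call $\mathcal T_0$ a *base partition* for $M$ if $u^TMv\ge0$ for all $(u,v)\in E(\mathcal T_0)$.

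**Lemma 3.1** *Every $M\in\mathcal C_m$ has a base partition with at most $m!$ simplices and at most $2^m-1$ vertices.*

*Proof* For nonempty $S\subset\{1,\dots,m\}$, let $w_S$ minimize $z^TMz$ on the face $\Delta_S=\operatorname{conv}\{e_i:i\in S\}$. First-order optimality gives
$$w_S^TMz\ge w_S^TMw_S\ge0\quad\text{for all }z\in\Delta_S.\tag{4}$$

We partition $\Delta_S$ by induction on $|S|$, the case $|S|=1$ being trivial. For $|S|\ge2$, the simplices $\operatorname{conv}(\{w_S\}\cup\Delta_{S\setminus\{i\}})$ with $(w_S)_i>0$ partition $\Delta_S$. Indeed, $z$ lies in the $i$th one exactly if $i$ minimizes $z_i/(w_S)_i$ over the support of $w_S$.

Subdivide each of them by joining $w_S$ to the simplices already constructed in $\Delta_{S\setminus\{i\}}$. This yields at most $|S|!$ simplices, and every vertex is of the form $w_{S'}$. The required inequality follows from (4) for pairs containing $w_S$, and from the induction hypothesis for all other pairs. $\square$

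**Remark 3.1** A minimizer with minimal support is the only stationary point on the affine hull of the face spanned by that support. Otherwise the form would be constant on a line through it, and the support could be reduced. Hence all the points $w_S$ can be found by solving $2^m-1$ linear systems and comparing values. This work does not depend on the mesh-size chosen below.

Given a base partition $\mathcal T_0$, put
$$W=Z(\mathcal T_0),\qquad W_0=\{w\in W:w^TMw=0\}.$$
For $T\in\mathcal T_0$, number the vertices $w_1,\dots,w_m$ so that $\mu_i:=(w_i^TMw_i)^{1/2}$ is positive exactly for $i\le s$. For $z=\sum_i\nu_iw_i\in T$ and $A\in\mathcal S_m$, define
$$\pi(z)=(\mu_1\nu_1,\dots,\mu_s\nu_s)^T,\qquad A[T]=\Big(\frac{w_i^TAw_j}{\mu_i\mu_j}\Big)_{i,j\le s}.$$
Both $s$ and $\pi$ depend on $T$. If $Aw\ge0$ for all $w\in W_0$, then
$$u^TAv\ge\pi(u)^TA[T]\,\pi(v)\quad\text{for all }u,v\in T,\tag{5}$$
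because the omitted terms are nonnegative. Equality holds for $u,v\in\operatorname{conv}\{w_1,\dots,w_s\}$.

By (1), inequality (5) applies to $M$. Since $M[T]$ has unit diagonal and nonnegative entries, we get
$$u^TMv\ge\pi(u)^T\pi(v)\quad\text{for all }u,v\in T.\tag{6}$$

**Definition 3.1** Let $d>0$. A partition $\mathcal T$ is *adapted to $M$ with mesh-size $d$* if there is a base partition $\mathcal T_0$ for $M$ with the following property. Each simplex of $\mathcal T$ lies in some $T\in\mathcal T_0$, and any two of its vertices $u,v$ satisfy
$$\pi(u)^T\pi(v)\ge\big(1-\tfrac12d^2\big)\|\pi(u)\|\,\|\pi(v)\|.\tag{7}$$

For nonzero $\pi(u)$ and $\pi(v)$, condition (7) says that the corresponding unit vectors are at distance at most $d$. The sets $W$ and $W_0$ always refer to the base partition underlying $\mathcal T$.

**Lemma 3.2** *For all $M\in\mathcal C_m$ and $d>0$, there is a partition adapted to $M$ with mesh-size $d$ that has at most $m!\,\lceil m/d\rceil^{m-1}$ simplices.*

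*Proof* Take $\mathcal T_0$ from Lemma 3.1 and put $r=\lceil m/d\rceil$. Simplices $T\in\mathcal T_0$ with $s=0$ are left unchanged.

For $s\ge1$, we use the edgewise subdivision of $\Delta_s$ [15]. It has $r^{s-1}$ simplices, and each coordinate varies by at most $1/r$ on each of them. Let $\Sigma$ be one of these simplices, with vertices $b^1,\dots,b^s$. Let $u^j\in\operatorname{conv}\{w_1,\dots,w_s\}$ be the point for which $\pi(u^j)$ is a positive multiple of $b^j$. Then
$$\operatorname{conv}\{u^1,\dots,u^s,w_{s+1},\dots,w_m\}=\{z\in T:\pi(z)\in\operatorname{cone}\Sigma\},$$
and these simplices partition $T$ as $\Sigma$ varies.

Condition (7) is trivial for pairs that contain some $w_i$ with $i>s$. For $b,b'\in\Sigma$ we have $\|b-b'\|\le\sqrt s/r$ and $\|b\|,\|b'\|\ge1/\sqrt s$. Therefore
$$\Big\|\frac b{\|b\|}-\frac{b'}{\|b'\|}\Big\|^2=\frac{\|b-b'\|^2-(\|b\|-\|b'\|)^2}{\|b\|\,\|b'\|}\le\frac{s^2}{r^2}\le d^2.\qquad\square$$

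The next lemma is the central estimate. It bounds the discretization error by a multiple of $M$ itself, so that the error vanishes at the zeros of $M$. No norm of $A$ enters.

**Lemma 3.3** *Let $\mathcal T$ be adapted to $M$ with mesh-size $d$, and suppose that $\varepsilon:=2md^2\le1$. Let $A\in\mathcal S_m$ and $\lambda>0$ satisfy*
$$Aw\ge0\quad(w\in W_0),\qquad w^TAw\le\lambda\,w^TMw\quad(w\in W\setminus W_0).$$

*(a) If $A\in\mathcal C_m$, then $u^T(A+\varepsilon\lambda M)v\ge0$ for all $(u,v)\in E(\mathcal T)$.*

*(b) If $z^TAz\ge0$ for all $z\in Z(\mathcal T)$, then $A+\varepsilon\lambda M\in\mathcal C_m$.*

*Proof* It suffices to argue within one simplex $T\in\mathcal T_0$, which is the union of the simplices of $\mathcal T$ contained in it. If $s=0$, both claims follow from (5) and (6). Let $s\ge1$ and $G=A[T]$. The diagonal entries of $G$ are at most $\lambda$.

(a) The matrix $G$ is copositive, by the equality case of (5). Testing it with $e_i+e_j$ gives $G_{ij}\ge-\lambda$. Put $G'_{ij}=\min\{G_{ij},\lambda\}$, so that $|G'_{ij}|\le\lambda$.

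We claim that $G'$ is copositive. Choose a minimizer $y$ of $y^TG'y$ on $\Delta_s$ with minimal support. Suppose that $G'_{ij}=\lambda$ for two distinct indices in this support. Then the form is concave in the direction $e_i-e_j$, and moving in that direction produces a minimizer with smaller support. This is impossible, so $G'$ and $G$ agree on the support of $y$. Hence $y^TG'y=y^TGy\ge0$.

Now let $b,b'\ge0$ be unit vectors with $\|b-b'\|\le d$. Then
$$b^TGb'\ge b^TG'b'=\tfrac12\big[b^TG'b+b'^TG'b'-(b-b')^TG'(b-b')\big]\ge-\tfrac12m\lambda d^2.$$
Moreover, $b^Tb'\ge1-d^2/2\ge1/2$. It follows that $b^T(G+\varepsilon\lambda I)b'\ge0$. For vertices $u,v$ of a simplex of $\mathcal T$ in $T$, relations (5)–(7) therefore give
$$u^T(A+\varepsilon\lambda M)v\ge\pi(u)^T(G+\varepsilon\lambda I)\pi(v)\ge0.$$

(b) Let $-t$ be the minimum of $b^TGb$ over all unit vectors $b\ge0$. By (5) and (6), it is enough to prove $t\le\varepsilon\lambda$, and we may assume $t>0$.

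Let $b$ attain the minimum and let $S$ be its support. The matrix $H=G+tI$ is copositive with $b^THb=0$. By (1), $H_S$ is positive semidefinite and $H_Sb_S=0$. Its largest eigenvalue is bounded by its trace, hence by $m(\lambda+t)$.

Choose $z$ in the face $T_S=\operatorname{conv}\{w_i:i\in S\}$ of $T$ such that $\pi(z)$ is a positive multiple of $b$. Write $z=\sum_j\nu_ju_j$ as a convex combination, with all $\nu_j>0$, of vertices of one simplex of $\mathcal T$ in $T$. Since $T_S$ is a face, it contains every $u_j$.

Thus $b'=\pi(u_1)/\|\pi(u_1)\|$ is well defined and supported in $S$. The equality case of (5) and $u_1^TAu_1\ge0$ give $b'^TGb'\ge0$. By (7),
$$b'^T\pi(z)\ge\big(1-\tfrac12d^2\big)\sum_j\nu_j\|\pi(u_j)\|\ge\big(1-\tfrac12d^2\big)\|\pi(z)\|,$$
so $\|b'-b\|\le d$. Consequently,
$$t\le b'^THb'=(b'-b)^TH(b'-b)\le m(\lambda+t)d^2\le\tfrac12\varepsilon\lambda+\tfrac12t,$$
which proves $t\le\varepsilon\lambda$. $\square$

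## 4 Discretization Methods without the Slater Condition

The following notion takes the place of a Slater point.

**Definition 4.1** Let $\kappa\ge1$. A point $x_0\in\mathcal F_\alpha(P)$ is a *$\kappa$-center* of $\mathcal F_\alpha(P)$ if
$$\kappa F(x_0)-F(x)\in\mathcal C_m\quad\text{for all }x\in\mathcal F_\alpha(P).$$

**Lemma 4.1** *Let (A) hold and let $x_0\in\mathcal F_\alpha(P)$.*

*(a) If $x_0$ is in the relative interior of $\mathcal F(P)$, then it is a $\kappa$-center for some $\kappa$.*

*(b) If $x_0$ is the centroid of $\mathcal F_\alpha(P)$, then it is an $(n+1)$-center.*

*Proof* (a) Since $\mathcal F_\alpha(P)$ is bounded, there is $\eta>0$ such that $x_0+\eta(x_0-x)\in\mathcal F(P)$ for all $x\in\mathcal F_\alpha(P)$. Hence $(1+1/\eta)F(x_0)-F(x)\in\mathcal C_m$.

(b) By (2), the same argument applies with $\eta=1/n$. $\square$

So every program satisfying (A) has centers with $\kappa=n+1$. For comparison, a Slater point in $\mathcal F_\alpha(P)$ with margin $\sigma_0$ is a $\kappa$-center for $\kappa=\max_{x\in\mathcal F_\alpha(P)}\|F(x)\|/\sigma_0$, which is essentially the ratio occurring in [4].

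Let $x_0$ be a $\kappa$-center, and let $\mathcal T$ be adapted to $M=F(x_0)$ with mesh-size $d$. The outer and inner LPs are
$$(P_d)\qquad\max\ c^Tx\quad\text{s.t.}\quad x\in X,\quad z^TF(x)z\ge0\ \ (z\in Z(\mathcal T)),\quad F(x)w\ge0\ \ (w\in W_0),$$
$$(\tilde P_d)\qquad\max\ c^Tx\quad\text{s.t.}\quad x\in X,\quad u^TF(x)v\ge0\ \ ((u,v)\in E(\mathcal T)).$$

These are the programs of [2, 4], except for the inequalities $F(x)w\ge0$. With the base partition of Lemma 3.1, there are fewer than $m2^m$ of those, whatever $d$ is. If the Slater condition holds and $\alpha<v(P)$, then $\mathcal F_\alpha(P)$ contains a Slater point, and Definition 4.1 forces $W_0=\emptyset$.

**Lemma 4.2** *Let $x_0$ be a $\kappa$-center of $\mathcal F_\alpha(P)$, let $\varepsilon=2md^2\le1$, and put $\theta=\varepsilon\kappa$.*

*(a) If $x\in\mathcal F_\alpha(P)$, then $x\in\mathcal F_\alpha(P_d)$ and $(x+\theta x_0)/(1+\theta)\in\mathcal F_\alpha(\tilde P_d)$. In particular, $x_0\in\mathcal F_\alpha(\tilde P_d)$.*

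*(b) If $\theta<1$ and $x\in\mathcal F_\alpha(P_d)$, then $(1-\theta)x+\theta x_0\in\mathcal F_\alpha(P)$.*

*Proof* The conditions $x\in X$ and $c^Tx\ge\alpha$ are preserved under convex combinations with $x_0$, so only the matrix constraints need checking.

(a) We have $0\le w^TF(x)w\le\kappa\,w^TMw$ for all $w\in W$. For $w\in W_0$, this and (1) give $F(x)w\ge0$. Thus $x$ is feasible for $(P_d)$. The second claim is Lemma 3.3(a) with $A=F(x)$ and $\lambda=\kappa$.

(b) Let $\lambda$ be the largest of $1$ and the ratios $w^TF(x)w/w^TMw$ with $w\in W\setminus W_0$. By Lemma 3.3(b),
$$y:=\frac{x+\varepsilon\lambda x_0}{1+\varepsilon\lambda}\in\mathcal F_\alpha(P).$$
We show that $\lambda/(1+\varepsilon\lambda)\le\kappa$. This is clear if $\lambda=1$. Otherwise, a vertex $w$ attaining $\lambda$ satisfies
$$\frac{\lambda}{1+\varepsilon\lambda}\,w^TMw\le w^TF(y)w\le\kappa\,w^TMw.$$
Hence the weight of $x_0$ in $y$ is at most $\theta$. The point $(1-\theta)x+\theta x_0$ therefore lies on the segment from $y$ to $x_0$. $\square$

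**Theorem 4.1** *Let (A) hold and let $x_0$ be a $\kappa$-center of $\mathcal F_\alpha(P)$. Let $\mathcal T$ be adapted to $F(x_0)$ with mesh-size $d$, where $\theta:=2m\kappa d^2<1$. Then*
$$(1-\theta)\mathcal F_\alpha(P)+\theta x_0\subset\mathcal F_\alpha(\tilde P_d)\subset\mathcal F_\alpha(P),$$
$$(1-\theta)\mathcal F_\alpha(P_d)+\theta x_0\subset\mathcal F_\alpha(P)\subset\mathcal F_\alpha(P_d).$$
*Both LPs have nonempty compact solution sets, and*
$$0\le v(P)-v(\tilde P_d)\le\theta\,\big(v(P)-c^Tx_0\big),$$
$$0\le v(P_d)-v(P)\le\frac{\theta}{1-\theta}\big(v(P)-c^Tx_0\big).$$
*If $x_0$ is the centroid of $\mathcal F_\alpha(P)$, one can take $\kappa=n+1$, so that $\theta=2m(n+1)d^2$.*

*Proof* The inclusions follow from Lemma 4.2, from $\mathcal F(\tilde P_d)\subset\mathcal F(P)$, and from convexity together with $\theta/(1+\theta)\le\theta$. They show that the closed sets $\mathcal F_\alpha(\tilde P_d)$ and $\mathcal F_\alpha(P_d)$ are nonempty and bounded. So both solution sets are nonempty and compact.

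Applying the inclusions to maximizers of $(P)$ and $(P_d)$ gives
$$(1-\theta)v(P)+\theta c^Tx_0\le v(\tilde P_d)\le v(P),$$
$$(1-\theta)v(P_d)+\theta c^Tx_0\le v(P)\le v(P_d).$$
These are the asserted bounds. $\square$

The next example shows that the partition has to depend on the program. It uses a chain of $2\times2$ blocks of the kind found in [16] and [4, Example 6.1].

**Example 4.1** Let $m=2n+1$, and let $\mathcal T_1,\mathcal T_2,\dots$ be any sequence of partitions of $\Delta_m$, with $N_j=|Z(\mathcal T_j)|$. For a parameter $a\in[1,2]$, maximize $x_n$ subject to $F(x)\in\mathcal C_m$, where
$$\begin{aligned}z^TF(x)z={}&(z_1-az_2)(z_1-az_2-x_1z_2)+x_nz_m^2\\&+\sum_{i=1}^{n-1}\big(x_iz_{2i+1}^2-2x_{i+1}z_{2i+1}z_{2i+2}+z_{2i+2}^2\big).\end{aligned}$$
The matrix $F(x)$ is block diagonal. Its first block is copositive only for $x_1=0$. The other blocks force $x\ge0$, and they force $x_{i+1}=0$ whenever $x_i=0$. Hence $\mathcal F(P)=\{0\}$, and (A) holds.

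Put $h_j=1/(2N_j)$. Call $a$ *good for $j$* if no ratio $z_1/z_2$ with $z\in Z(\mathcal T_j)$ lies in $(a,a+h_j)$. For each $j$, the good parameters have measure at least $1/2$. The same is therefore true of the parameters that are good for infinitely many $j$. Fix one of these that differs from all of the countably many ratios.

If $a$ is good for $j$, let $x_1=h_j$ and $x_{i+1}=\sqrt{x_i}$. The first block of $F(x)$ is then nonnegative on $Z(\mathcal T_j)$, and all other blocks are positive semidefinite. So, for infinitely many $j$, the outer LP of [4] on $\mathcal T_j$ has error at least
$$(2N_j)^{-1/2^{n-1}}.$$
Second-order convergence on a uniform grid would correspond to $N_j^{-2/(m-1)}=N_j^{-1/n}$, which is of smaller order for $n\ge3$.

The inner LP is infeasible for every $j$. Indeed, the point $(a,1,0,\dots,0)^T/(1+a)$ is not a vertex of $\mathcal T_j$. It thus lies strictly between two vertices $u,v$ of one simplex, both on the segment $[e_1,e_2]$. Then $u^TF(0)v=(u_1-au_2)(v_1-av_2)<0$, which excludes the only candidate $x=0$.

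**Remark 4.1** Suppose that $\mathcal F(P)$ is compact and $m\ge2$. Take $\alpha=-\infty$ and the centroid in Theorem 4.1, with the partition of Lemma 3.2. For large $N$, at most $N$ vertices then give a Hausdorff error of at most
$$C(m,n)\,N^{-2/(m-1)}\operatorname{diam}\mathcal F(P)$$
for both feasible sets.

For the outer LP, no choice of vertices improves this exponent in general. Let $x$ list the entries of $F(x)$, and let $X$ restrict them to $[-4,4]$. Given $N$ points in $\Delta_m$, a volume comparison yields $y\in\Delta_m$ at distance $\delta\ge c_mN^{-1/(m-1)}$ from them, with $c_m>0$. The matrix with entries $(e_i-y)^T(e_j-y)-\delta^2$ lies in $X$ and represents $\|z-y\|^2-\delta^2$ on $\Delta_m$. It satisfies all $N$ constraints, but its distance from $\mathcal C_m$ is at least $\delta^2$.

## 5 Higher Orders via Repeated Adaptation

The error in Theorem 4.1 is a fraction of the gap at $x_0$, and this fraction does not deteriorate on thin level sets. The theorem can therefore be iterated, provided that each LP supplies a center for the next one.

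Fix $d>0$ with $16m(n+1)d^2\le1$, and put
$$\varepsilon=2md^2,\qquad\tau=4(n+1)\varepsilon\le\tfrac12.$$
Start with $\alpha_0\in\mathbb R$ and a $\kappa$-center $x_0$ of $\mathcal F_{\alpha_0}(P)$. By Lemma 4.1, any relative interior point of $\mathcal F(P)$ will do, with $\alpha_0=c^Tx_0$. The value of $\kappa$ need not be known. In this and the next section, subscripts on $x$ count iterates. Round $k=1,2,\dots$ has three steps.

1. Use Lemma 3.2 to construct a partition adapted to $F(x_{k-1})$ with mesh-size $d$. Denote its outer and inner LPs by $(P_d^k)$ and $(\tilde P_d^k)$.
2. Compute a maximizer $\tilde x_k$ of $(\tilde P_d^k)$, and set $\alpha_k=(1-\tau)c^T\tilde x_k+\tau\alpha_{k-1}$.
3. Choose a point $x_k$ with property (2) in the polytope $Q_k=\mathcal F_{\alpha_k}(\tilde P_d^k)$.

Step 3 needs only linear programming, cf. [17]. If $Q_k$ is described by affine inequalities $\varphi_i\ge0$, then (2) is equivalent to the linear system $(n+1)\varphi_i(y)\ge\max_{Q_k}\varphi_i$. Each right-hand side costs one LP. Earlier partitions are discarded, so the size of the LPs stays bounded as $k$ grows.

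**Theorem 5.1** *Let (A) hold, let $x_0$ be a $\kappa$-center of $\mathcal F_{\alpha_0}(P)$, and let $16m(n+1)d^2\le1$. Define*
$$q_j=2md^2\big(6(n+1)+2^{1-j}\kappa\big),\qquad g_k=\big(v(P)-\alpha_0\big)\prod_{j=1}^k\min\{1,q_j\}.$$
*Then all rounds are well defined, the points $\tilde x_k$ and $x_k$ lie in $\mathcal F_{\alpha_k}(P)$, and*
$$0\le v(P)-v(\tilde P_d^k)\le v(P)-\alpha_k\le g_k.$$
*If $q_k\le1/2$, then also $0\le v(P_d^k)-v(P)\le2g_k$. In particular, for fixed $k$, both errors are $\mathcal O(d^{2k})$ as $d\to0$.*

*Proof* Put $\kappa_k=2(n+1)+2^{-k}\kappa$. We prove by induction that $x_k$ is a $\kappa_k$-center of $\mathcal F_{\alpha_k}(P)$ and that $v(P)-\alpha_k\le g_k$. Both statements hold for $k=0$. Assume them for $k-1$, and let $\theta=\varepsilon\kappa_{k-1}$. Note that $\theta+\tau=q_k$.

By Lemma 4.2(a), the compact set $\mathcal F_{\alpha_{k-1}}(\tilde P_d^k)$ contains $x_{k-1}$. Hence $\tilde x_k$ exists, and $D:=c^T\tilde x_k-\alpha_{k-1}\ge0$. We have
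$$\alpha_k-\alpha_{k-1}=(1-\tau)D,\qquad c^T\tilde x_k-\alpha_k=\tau D.\tag{8}$$
So $Q_k$ is a polytope with $\tilde x_k\in Q_k\subset\mathcal F_{\alpha_k}(P)$, and $x_k$ exists.

We first estimate the gap. Lemma 4.2(a), applied to a maximizer of $(P)$, gives
$$v(P)-c^T\tilde x_k\le\frac\theta{1+\theta}\,g_{k-1}.$$
By the definition of $\alpha_k$, it follows that
$$v(P)-\alpha_k\le\Big((1-\tau)\frac\theta{1+\theta}+\tau\Big)g_{k-1}\le\min\{1,q_k\}\,g_{k-1}=g_k.$$

We next show that $x_k$ is a center. Let $x\in\mathcal F_{\alpha_k}(P)\subset\mathcal F_{\alpha_{k-1}}(P)$, and define
$$y=\frac{x+\theta x_{k-1}+(\theta/\tau)\tilde x_k}{\omega},\qquad\omega=1+\theta+\theta/\tau.$$
This point is a convex combination of $(x+\theta x_{k-1})/(1+\theta)$ and $\tilde x_k$. By Lemma 4.2(a), it is feasible for $(\tilde P_d^k)$. From (8),
$$\omega\,(c^Ty-\alpha_k)\ge-\theta(1-\tau)D+\theta D\ge0,$$
so $y\in Q_k$.

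For $z\in\Delta_m$, the affine function $\varphi=z^TF(\cdot)z$ is nonnegative on $\mathcal F(P)$. The definition of $y$ and (3) yield
$$\varphi(x)\le\omega\,\varphi(y)\le(n+1)\,\omega\,\varphi(x_k).$$
Since
$$(n+1)\,\omega\le(n+1)\Big(1+\frac{2\theta}\tau\Big)=n+1+\frac{\kappa_{k-1}}2=\kappa_k,$$
the induction is complete.

Finally, if $q_k\le1/2$, then $\theta\le1/2$. Theorem 4.1 then gives $0\le v(P_d^k)-v(P)\le2\theta g_{k-1}\le2g_k$. $\square$

**Remark 5.1** For $j\ge1+\log_2\kappa$ we have $q_j\le14m(n+1)d^2\le7/8$. Thus, for fixed $d$, the values converge geometrically, with a ratio that does not depend on the data. Geometric convergence as such is also obtained by the ellipsoid method with a copositivity oracle, when the feasible set is bounded and full-dimensional [18]. Theorem 5.1 obtains it from discretizations of bounded size, with exactly feasible iterates, and without interior points.

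If no feasible point is known, the independence of the data permits a very large penalty parameter.

**Corollary 5.1** *Let $X$ be bounded and let $(P)$ be feasible. Let $\beta,R>0$ satisfy $|F(x)_{ij}|\le\beta$ and $c^T(x-x')\le R$ for all $x,x'\in X$. Suppose that $16m(n+2)d^2\le1$, fix $k\ge1$, and put $q=2m(6n+15)d^2$ and $\rho=Rq^{-k/2}/\beta$. Apply $k$ rounds to*
$$\max\ c^Tx-\rho t\quad\text{s.t.}\quad(x,t)\in X\times[0,2\beta],\quad F(x)+tJ\in\mathcal C_m,$$
*starting from $(x_0,2\beta)$ and its objective value, where $x_0\in X$ is arbitrary. Then the maximizer $(\hat x,\hat t)$ of the last inner LP satisfies*
$$c^T\hat x\ge v(P)-3Rq^{k/2},\qquad z^TF(\hat x)z\ge-4\beta q^{k/2}\quad(z\in\Delta_m).$$

*Proof* The auxiliary program has $n+1$ variables and a compact feasible set. On $\Delta_m$, the quadratic form of the starting point is at least $\beta$, and that of any feasible point is at most $3\beta$. So the starting point is a $3$-center, and $q_j\le q<1$ for all $j$.

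The auxiliary value is at least $v(P)$, and the initial gap is at most $R+2\beta\rho$. Theorem 5.1 gives
$$c^T\hat x-\rho\hat t\ge v(P)-(R+2\beta\rho)q^k\ge v(P)-3Rq^{k/2}.$$
This proves the first bound. Since $c^T\hat x-v(P)\le R$, it also gives $\rho\hat t\le4R$. The second bound now follows from $F(\hat x)+\hat tJ\in\mathcal C_m$. $\square$

## 6 Order of Convergence for the Maximizers

A feasible point $\bar x$ is a *maximizer of order $p\ge1$* if there are $\gamma,\eta>0$ such that
$$c^T\bar x-c^Tx\ge\gamma\|x-\bar x\|^p\quad\text{for all }x\in\mathcal F(P)\text{ with }\|x-\bar x\|<\eta.\tag{9}$$
In contrast to [4], we do not require $p$ to be minimal. By convexity, (9) implies $\mathcal S(P)=\{\bar x\}$, so (A) holds.

**Corollary 6.1** *Let $\bar x$ be a maximizer of order $p$. Fix $k\ge1$ and a $\kappa$-center $x_0$ of $\mathcal F_{\alpha_0}(P)$. Then, as $d\to0$, all maximizers $\bar x_k$ of $(P_d^k)$ and $\tilde x_k$ of $(\tilde P_d^k)$ satisfy*
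$$\|\bar x_k-\bar x\|=\mathcal O(d^{2k/p}),\qquad\|\tilde x_k-\bar x\|=\mathcal O(d^{2k/p}).$$

*Proof* The set $\mathcal F_{\alpha_0}(P)$ is compact, and $\bar x$ is the only maximizer. After decreasing $\gamma$, inequality (9) therefore holds on all of this set. Theorem 5.1 now gives
$$\|\tilde x_k-\bar x\|\le(g_k/\gamma)^{1/p}=\mathcal O(d^{2k/p}),\qquad\|x_{k-1}-\bar x\|=\mathcal O(d^{2(k-1)/p}).$$

Let $d$ be so small that $q_k\le1/2$, and let $\theta=\varepsilon\kappa_{k-1}\le q_k$ be as in the proof of Theorem 5.1. By Lemma 4.2(b), the point $y=(1-\theta)\bar x_k+\theta x_{k-1}$ lies in $\mathcal F_{\alpha_0}(P)$. Since $c^T\bar x_k\ge v(P)$, we have $v(P)-c^Ty\le\theta g_{k-1}\le g_k$. Hence
$$(1-\theta)\|\bar x_k-\bar x\|\le\|y-\bar x\|+\theta\|x_{k-1}-\bar x\|=\mathcal O(d^{2k/p})+\mathcal O(d^{2+2(k-1)/p}).$$
As $p\ge1$, the right-hand side is $\mathcal O(d^{2k/p})$. $\square$

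For $k=1$, this is the order obtained for these two schemes in [4, Corollary 6.1], now without the Slater condition. With $k=\lceil p\rceil$ rounds, the maximizers themselves converge at least to order $d^2$.

**Remark 6.1** The points $\hat x$ of Corollary 5.1 also approach $\mathcal S(P)$ to any prescribed order if $k$ is large enough. The function
$$\operatorname{res}(x)=\max\Big\{0,\ v(P)-c^Tx,\ -\min_{z\in\Delta_m}z^TF(x)z\Big\}$$
is continuous and semialgebraic on the compact set $X$, and its zero set is $\mathcal S(P)$. The Łojasiewicz inequality [19, Corollary 2.6.7] provides $C,\sigma>0$, depending only on $(P)$, with $\operatorname{dist}(x,\mathcal S(P))\le C\operatorname{res}(x)^\sigma$ on $X$. Therefore $\operatorname{dist}(\hat x,\mathcal S(P))=\mathcal O(d^{\sigma k})$.

## 7 Set-Copositive Programming

We finally replace $\Delta_m$ by a compact semialgebraic set $Z\subset\mathbb R^m$ of dimension $\ell\ge1$, and consider
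$$K=\{x\in\mathbb R^n:z^TF(x)z\ge0\text{ for all }z\in Z\}.$$
Simplicial partitions are no longer available, and we obtain neither an inner scheme nor explicit constants. An outer bound that is independent of $F$ still holds.

We use the Yomdin–Gromov lemma in the following form; see [20, Sect. 5]. Consider a semialgebraic family of subsets of the unit ball of $\mathbb R^n$, each of dimension at most $\ell$. Then there is a constant $C_1$ such that each member is the union of the images of at most $C_1$ maps $\psi:(0,1)^\ell\to\mathbb R^n$ of class $C^2$, whose first and second partial derivatives have norm at most $C_1$. We combine this with an affine normalization of the type used for coresets in [21].

**Theorem 7.1** *Let $Z$ be compact and semialgebraic of dimension $\ell\ge1$. There is a constant $C$, depending only on $Z$ and $n$, with the following property. If $K$ is compact and has more than one point, then for each integer $r\ge C$ there is a set $Z_r\subset Z$ of at most $Cr^\ell$ points such that*
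$$z^TF(x)z\ge0\ \ (z\in Z_r)\quad\Longrightarrow\quad\operatorname{dist}(x,K)\le Cr^{-2}\operatorname{diam}K.$$

*Proof* For $t>0$, let $K_t=\{x:z^TF(x)z+t\ge0\text{ for all }z\in Z\}$. These sets have interior points. They are compact, because they have the same recession cone as $K$, and they decrease to $K$ as $t\downarrow0$. Fix $t$ so that $K_t$ lies within distance $r^{-2}\operatorname{diam}K$ of $K$.

By John's theorem [14], there is an affine bijection $\Phi$ such that $K'=\Phi^{-1}(K_t)$ contains the unit ball and lies in the concentric ball of radius $n$. Write
$$z^TF(\Phi(y))z+t=b(z)-a(z)^Ty,$$
where $a$ and $b$ are polynomial in $z$ of degree at most two. Then $\|a(z)\|\le b(z)$ on $Z$. Moreover $b(z)>0$, since otherwise this affine function of $y$ would vanish identically, although it is at least $t$ on $\Phi^{-1}(K)$.

The set $Y=\{a(z)/b(z):z\in Z\}$ is thus a compact subset of the unit ball, of dimension at most $\ell$, and
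$$K'=\{y:\xi^Ty\le1\text{ for all }\xi\in Y\}.$$
With the coefficients of $a$ and $b$ as parameters, $Y$ belongs to a semialgebraic family that depends only on $Z$ and $n$. Take the maps $\psi$ from the lemma. They are Lipschitz, so they extend to maps $[0,1]^\ell\to Y$. For each $\psi$ and each point $\zeta$ of the grid $\{0,1/r,\dots,1\}^\ell$, choose $z\in Z$ with $a(z)/b(z)=\psi(\zeta)$. This defines a set $Z_r$ of at most $C_1(r+1)^\ell$ points.

Let $x=\Phi(y)$ satisfy the constraints indexed by $Z_r$. Then $y^T\psi\le1$ on the grid. On an axis-parallel segment of length $1/r$, the function $y^T\psi$ exceeds its larger endpoint value by at most $C_1\|y\|/(8r^2)$. By continuity, this also holds on the boundary of the cube. Treating the coordinates one at a time gives
$$\max_{\xi\in Y}\xi^Ty\le\mu:=1+\frac{\ell C_1\|y\|}{8r^2}.$$

Thus $y/\mu\in K'$, and so $\|y\|\le n\mu$. With $\theta=n\ell C_1/(8r^2)$, we obtain $\mu\le1+\theta\mu$. If $r$ is so large that $\theta\le1/2$, then $\mu\le1+2\theta$.

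The point $x'=\Phi(y/\mu)\in K_t$ satisfies $x-x'=(\mu-1)(x'-\Phi(0))$. Since $\operatorname{diam}K_t\le3\operatorname{diam}K$, we conclude that
$$\operatorname{dist}(x,K)\le(6\theta+r^{-2})\operatorname{diam}K.\qquad\square$$

## 8 Conclusions

For copositive programs with a nonempty compact solution set, second-order convergence of inner and outer discretizations does not require strict feasibility. It suffices to adapt the partition to a center of a level set and to add finitely many inequalities to the outer LP. For the centroid, the relative error depends only on the mesh-size and the dimensions.

This uniformity allows the construction to be repeated, and each round adds two to the order of convergence of the values. Without a feasible starting point, but with bounded linear constraints on $x$, $k$ rounds reduce both the infeasibility and the shortfall in the objective to $\mathcal O(d^k)$.

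The partitions are at least exponential in size as $m$ grows, so the results describe the dependence on the accuracy for fixed matrix order.
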